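# On the complexity of the cubic Newton method when the third derivative is only integrable

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

We study the number of evaluations needed to find a point with $\|\nabla f(x)\|\le\varepsilon$ for the nonconvex problem

$$\underset{x\in\mathbb{R}^n}{\text{minimize}}\quad f(x). \tag{1.1}$$

Let $x_0$ be the initial point and $\Delta=f(x_0)-\inf f$. If the Hessian is $L_2$-Lipschitz continuous, the cubic Newton method of Nesterov and Polyak (2006) takes $\mathcal O(\Delta L_2^{1/2}\varepsilon^{-3/2})$ iterations. Cartis et al. (2011) obtain the same order in $\varepsilon$ without knowing $L_2$. Goyens and Grapiglia (2025) ask only that $f$ be $\mathcal C^3$ and that $\mathcal L_f(x_0)=\{x: f(x)\le f(x_0)\}$ be bounded. They confine the trial points of an adaptive method to a compact set $\Omega$, and replace $L_2$ by $\max_\Omega\|\mathrm D^3f\|$.

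This maximum is set by the single worst point of $\Omega$. Yet the method halves its regularization parameter after each success, so it ought to pay for a bad region only while crossing it. We therefore ask whether the maximum can be replaced by an integral,

$$L:=\Big(\int_\Omega\|\mathrm D^3f(x)\|^p\,dx\Big)^{1/p},\qquad 1\le p<\infty, \tag{1.2}$$

and what the complexity then becomes.

Existing theory gives a partial answer. For $p>n$, Morrey's inequality makes the Hessian Hölder continuous with exponent $1-n/p$. The universal methods of Grapiglia and Nesterov (2017) and Cartis et al. (2019) then need

$$\mathcal O\big(\varepsilon^{-\frac{3p-n}{2p-n}}\big) \tag{1.3}$$

evaluations, a rate that is sharp on the Hölder class (Cartis et al., 2017). For $n/2<p<n$, Hölder continuity of the gradient leads to the same expression. Recent work also lets the smoothness constant grow with $\|\nabla f\|$ (Jerad, 2026; Fang et al., 2026), and the halving step is essential in the latter analysis. These conditions all hold pointwise. We know of no complexity analysis that exploits an integral such as (1.2).

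We show that (1.3) is not the right rate. Up to logarithmic terms and the cost of the safeguard $\sigma\ge\sigma_{\min}$, the method of Goyens and Grapiglia needs $\mathcal O(N_p)$ evaluations for every $p>n$, where

$$N_p:=\left(\frac{L^p\,\Delta^{2p-n}}{\varepsilon^{3p-n}}\right)^{\frac1{2p-n+1}}. \tag{1.4}$$

With finite-difference Hessians, the same bound holds for every $p>n/2$ (Theorem 3.5). Neither version knows $p$ or $L$. In dimension three the exponent equals $3/2$ for every $p$. For instance, if $\mathrm D^3f\in L^2(\mathbb R^3)$, the Hessian may be unbounded and (1.3) gives $\varepsilon^{-3}$, whereas we obtain $\varepsilon^{-3/2}$.

Four lower bounds complete this result.

- For $n\ge3$, no rule for the regularization parameter, no subproblem solver and no standard trust-region method improves on $N_p$ with exact Hessians (Theorem 4.1).
- A constant parameter, however well tuned, cannot beat (1.3). Adaptivity thus improves the exponent itself (Proposition 4.2).
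- For $1<p\le n$, the method with exact Hessians has no finite worst-case bound. For $1<p\le n/2$, no deterministic method has one (Proposition 4.3).
- For $p=n\ge4$, the finite-difference version is optimal among all deterministic methods, up to logarithms (Theorem 4.5).

Our constants depend on $n$ and $p$. We claim optimality among all deterministic methods only in the last case. In low dimension, methods that search far from the descent path can be faster than descent methods (Ou et al., 2026).

That adaptivity can exploit $L^p$ smoothness is a classical principle of approximation theory (Birman and Solomyak, 1967). The difficulty in optimization is that the iterates might be held up by the same bad region many times. We control such returns with a local form of Yomdin's (1983) argument on near-critical values.

## 2 The cubic Newton method

Let $T_x$ be the second-order Taylor polynomial of $f$ at $x$. For $\sigma>0$ and a symmetric matrix $H$, the regularized model is

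$$m_{x,\sigma}(y)=f(x)+\langle\nabla f(x),y-x\rangle+\tfrac12\langle H(y-x),y-x\rangle+\tfrac\sigma6\|y-x\|^3. \tag{2.1}$$

Put $h_\sigma=\sqrt{\varepsilon/\sigma}$. We consider two versions of the model.

- **Version (E)** uses the exact Hessian, $H=\nabla^2f(x)$.
- **Version (D)** uses $H=\frac12(A+A^\top)$, where the $j$th column of $A$ is $(\nabla f(x+h_\sigma e_j)-\nabla f(x))/h_\sigma$.

Version (E) of Algorithm 1 is the method of Goyens and Grapiglia (2025), with one change: we apply the stopping test to every trial point, whose gradient is computed anyway. Finite-difference cubic methods were analyzed by Cartis et al. (2012). Both the scaling of $h_\sigma$ and this stopping test appear in Doikov and Grapiglia (2023). In version (D), a trial point costs one function value and $n+1$ gradients.

**Algorithm 1** Adaptive cubic Newton method with exact or finite-difference Hessians

> **Step 0: Initialization.** Choose $\sigma_0\ge\sigma_{\min}>0$ and $x_0$ with $\|\nabla f(x_0)\|>\varepsilon$. Set $k=0$ and $\sigma=\sigma_0$.
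>
> **Step 1: Trial point.** Find $x^+$ such that
> $$m_{x_k,\sigma}(x^+)\le f(x_k)\quad\text{and}\quad\|\nabla m_{x_k,\sigma}(x^+)\|\le\tfrac\sigma4\|x^+-x_k\|^2. \tag{2.2}$$
> If $\|\nabla f(x^+)\|\le\varepsilon$, return $x^+$.
>
> **Step 2: Acceptance test.** If
> $$f(x_k)-f(x^+)\ge\frac{\|\nabla f(x^+)\|^{3/2}}{12\sqrt\sigma}, \tag{2.3}$$
> *accept* $x^+$: set $x_{k+1}=x^+$, $\sigma\leftarrow\max\{\sigma_{\min},\sigma/2\}$ and $k\leftarrow k+1$. Otherwise *reject* it and set $\sigma\leftarrow2\sigma$. Go to Step 1.

## 3 Convergence and complexity analysis

The letters $c$ and $C$ denote positive constants that depend only on $n$ and $p$ and may change between lines. We write $B[x;R]$ for a closed ball and set $\beta=2p-n$.

**A1.** *The set $\mathcal L_f(x_0)$ is compact.*

**A2.** *We have $f\in W^{3,p}_{\rm loc}(\mathbb R^n)$ with $1\le p<\infty$, where $p>n$ for version (E) and $p>n/2$ for version (D).*

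By the Sobolev embedding, $f$ is $\mathcal C^2$ in the first case and $\mathcal C^1$ in the second. Every $\mathcal C^3$ function satisfies A2.

Let $R_0\in(0,\infty]$ be any upper bound on $h_{\sigma_{\min}}$ and on the lengths of all trial steps. We define $L$ by (1.2) with

$$\Omega=\{x:\operatorname{dist}(x,\mathcal L_f(x_0))\le R_0\}.$$

The choice $\Omega=\mathbb R^n$ is always allowed. If $f\in\mathcal C^2$, then $\Omega$ can be taken compact and independent of $\varepsilon$, as in Goyens and Grapiglia (2025, Lemma 3.1). Indeed, the first condition in (2.2) shows that a trial step $s$ from $x$ satisfies

$$\sigma\|s\|^2\le6\|\nabla f(x)\|+3\|H\|\,\|s\|, \tag{3.1}$$

and $\|\nabla f(x)\|$, $\|H\|$ and $h_\sigma$ are bounded uniformly over $x\in\mathcal L_f(x_0)$, $\sigma\ge\sigma_{\min}$ and $\varepsilon<\|\nabla f(x_0)\|$.

The role of the Lipschitz constant is played by the local means

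$$M(x,R)=\Big(R^{-n}\int_{B[x;R]}\|\mathrm D^3f\|^p\Big)^{1/p}.$$

We begin with a standard substitute for Taylor's theorem.

**Lemma 3.1** (Polynomial approximation). *Under A2, for every ball $B[x;R]$ there is a polynomial $q$ of degree at most two such that*

$$\|\nabla f(y)-\nabla q(y)\|\le CR^2M(x,R)\quad\text{for all }y\in B[x;R]. \tag{3.2}$$

*If $p>n$, one may take $q=T_x$.*

*Proof.* By scaling, it suffices to treat the unit ball. Choose $q$ so that all derivatives of $f-q$ of order at most two have mean zero. The Poincaré inequality gives $\|f-q\|_{W^{3,p}}\le C\|\mathrm D^3f\|_{L^p}$. On the ball, $W^{3,p}$ embeds in $\mathcal C^1$ if $p>n/2$ and in $\mathcal C^2$ if $p>n$ (Adams and Fournier, 2003, Theorem 4.12). The first embedding gives (3.2). The second also bounds the coefficients of $T_x-q$, which is the Taylor polynomial of $f-q$. □

Next we show that every rejection certifies a large mean on a ball that is not too small.

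**Lemma 3.2.** *Under A2, if a trial point computed at an iterate $x$ with parameter $\sigma$ is rejected, then $M(x,R)\ge c\sigma$ for some finite $R\in[h_\sigma,R_0]$.*

*Proof.* Write $h=h_\sigma$, $r=\|x^+-x\|$, $\rho=\max\{r,h\}$ and $M^*=\max_{h\le R\le\rho}M(x,R)$. We claim that, for some $C_1=C_1(n,p)$,

$$\|\nabla f(y)-\nabla f(x)-H(y-x)\|\le C_1\rho^2M^*\quad\text{for all }y\in B[x;\rho]. \tag{3.3}$$

For version (E), this is Lemma 3.1. For version (D), let $q_R$ be the polynomial associated with $B[x;R]$, and let $Q_R$ be its Hessian. Applying (3.2) at $x$ and $x+he_j$ gives $\|(A-Q_h)e_j\|\le ChM^*$. Since $Q_h$ is symmetric, $\|H-Q_h\|\le ChM^*$.

If $h\le R\le R'\le\min\{2R,\rho\}$, the affine map $\nabla q_R-\nabla q_{R'}$ is bounded by $CR^2M^*$ on $B[x;R]$. Hence $\|Q_R-Q_{R'}\|\le CRM^*$. Summing along the radii $h,2h,4h,\dots,\rho$ yields $\|H-Q_\rho\|\le C\rho M^*$. Now (3.3) follows from (3.2) on $B[x;\rho]$, applied at $x$ and $y$.

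Suppose that $C_1M^*\le\sigma/12$. By (3.3) and (2.2),

$$\|\nabla f(x^+)\|\le\tfrac\sigma{12}\rho^2+\tfrac\sigma4r^2+\tfrac\sigma2r^2\le\sigma\rho^2 .$$

The algorithm did not stop, so $\|\nabla f(x^+)\|>\varepsilon=\sigma h^2$. Thus $\rho>h$, which means that $\rho=r$. Integrating (3.3) from $x$ to $x^+$ gives

$$f(x^+)\le m_{x,\sigma}(x^+)-\tfrac\sigma6r^3+\tfrac\sigma{12}r^3\le f(x)-\tfrac\sigma{12}r^3\le f(x)-\frac{\|\nabla f(x^+)\|^{3/2}}{12\sqrt\sigma}.$$

The point would then be accepted. Therefore $M^*>\sigma/(12C_1)$. □

Nearby points with small gradients have close function values, no matter how large the Hessian is.

**Lemma 3.3.** *Under A2, if $y,z\in B[x;h]$ both have gradient norm at most $\gamma$, then*

$$|f(y)-f(z)|\le2\gamma h+Ch^3M(x,h).$$

*Proof.* Take $q$ from Lemma 3.1, and let $E=Ch^2M(x,h)$ be the bound in (3.2). Since $q$ is quadratic,

$$|q(y)-q(z)|=\tfrac12|\langle\nabla q(y)+\nabla q(z),y-z\rangle|\le2h(\gamma+E).$$

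The function $f-q$ varies by at most $2hE$ on the ball. □

We can now count rejections. It matters here that (2.3) involves the gradient at the *new* point: the decrease made on arriving at an iterate is controlled by the same gradient that enters Lemma 3.3.

**Lemma 3.4.** *Assume A1 and A2, and let $\sigma\ge\sigma_{\min}$ and $\gamma\ge\varepsilon$. Let $\mathcal K$ be the set of iterations $k\ge1$ at which $\gamma\le\|\nabla f(x_k)\|<2\gamma$ and a trial point with parameter in $[\sigma,2\sigma)$ is rejected. Then*

$$|\mathcal K|\le C\min\big\{\Delta\gamma^{-3/2}\sigma^{1/2},\ L^p\varepsilon^{-n/2}\sigma^{-\beta/2}\big\}. \tag{3.4}$$

*Proof.* An iteration $k\in\mathcal K$ starts with a parameter below $2\sigma$, so $x_k$ was accepted with a parameter below $4\sigma$. By (2.3),

$$f(x_{k-1})-f(x_k)\ge\delta:=\frac{\gamma^{3/2}}{24\sqrt\sigma}.$$

The method is monotone. Hence $|\mathcal K|\delta\le\Delta$, which is the first bound, and the values $f(x_k)$, $k\in\mathcal K$, differ pairwise by at least $\delta$.

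Put $h=h_{2\sigma}$, so that $24\delta\ge\gamma h\ge\sigma h^3$. Let $Z$ be a maximal subset of $\{x_k:k\in\mathcal K\}$ whose pairwise distances exceed $h$. The balls $B[z;h]$, $z\in Z$, cover these iterates and lie in $\Omega$. No point belongs to more than $3^n$ of them. By Lemma 3.3, the number of $k\in\mathcal K$ with $x_k\in B[z;h]$ is at most

$$1+\frac{4\gamma h+Ch^3M(z,h)}{\delta}\le C\Big(1+\frac{M(z,h)}\sigma\Big)\le C\Big(1+\frac{M(z,h)^p}{\sigma^p}\Big).$$

Summing over $Z$ gives

$$|\mathcal K|\le C|Z|+CL^p\sigma^{-p}h^{-n}. \tag{3.5}$$

It remains to bound $|Z|$. By Lemma 3.2, each $z\in Z$ has a radius $R_z\in[h,R_0]$ with

$$(c\sigma)^pR_z^n\le\int_{B[z;R_z]}\|\mathrm D^3f\|^p.$$

The Vitali covering lemma provides $Z'\subseteq Z$ such that the balls $B[z;R_z]$, $z\in Z'$, are disjoint and their threefold enlargements cover $\bigcup_{z\in Z}B[z;R_z]$. This union contains the disjoint balls $B[z;h/2]$, $z\in Z$. Comparing volumes,

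$$|Z|(h/2)^n\le3^n\sum_{z\in Z'}R_z^n\le CL^p\sigma^{-p}.$$

Together with (3.5) and $h^2=\varepsilon/(2\sigma)$, this gives the second bound. □

The first bound in (3.4) increases with $\sigma$ and the second decreases. Balancing them yields the main result.

**Theorem 3.5** (Complexity with an integrable third derivative). *Assume A1, A2 and $L<\infty$, and put $\bar\sigma=(L^{2p}\varepsilon^{-n})^{1/\beta}$. Algorithm 1 returns a point with $\|\nabla f(x)\|\le\varepsilon$ after at most*

$$C(1+N_p)+17\,\Delta\sqrt{\sigma_{\min}}\,\varepsilon^{-3/2}+2\log_2\frac{\max\{\sigma_0,\bar\sigma\}}{\sigma_{\min}} \tag{3.6}$$

*trial points, where $N_p$ is given by (1.4) and $C$ depends only on $n$ and $p$.*

*Proof.* By Lemma 3.2, a rejected parameter satisfies $(c\sigma)^ph_\sigma^n\le L^p$, that is, $\sigma\le C\bar\sigma$. Every iteration is therefore finite, and iteration $0$ has at most $C+\log_2(\max\{\sigma_0,\bar\sigma\}/\sigma_0)$ rejections.

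An iteration tries at most one parameter in each interval $[\sigma,2\sigma)$. So the number of later rejections is at most the sum of (3.4) over $\sigma=2^j\sigma_{\min}$ and $\gamma=2^l\varepsilon$, with $j,l\ge0$. For $a,b>0$, splitting the sum where the two terms cross gives

$$\sum_{j\in\mathbb Z}\min\{a2^{j/2},\,b2^{-j\beta/2}\}\le C(a^\beta b)^{1/(1+\beta)}.$$

For fixed $l$, the sum over $j$ is thus at most

$$C\big(\Delta^\beta\gamma^{-3\beta/2}L^p\varepsilon^{-n/2}\big)^{1/(1+\beta)}=CN_p\,2^{-\frac{3\beta l}{2(1+\beta)}}.$$

This is summable in $l$. The total number $J$ of rejections therefore satisfies

$$J\le C(1+N_p)+\log_2(\max\{\sigma_0,\bar\sigma\}/\sigma_0).$$

Each rejection raises $\log_2\sigma$ by one. An acceptance with $\sigma\ge2\sigma_{\min}$ lowers it by one, and no acceptance raises it. Hence there are at most $J+\log_2(\sigma_0/\sigma_{\min})$ acceptances with $\sigma\ge2\sigma_{\min}$. Every other acceptance decreases $f$ by at least $\varepsilon^{3/2}/(12\sqrt{2\sigma_{\min}})$, so there are at most $17\Delta\sqrt{\sigma_{\min}}\varepsilon^{-3/2}$ of those. Adding these counts and the final trial point gives (3.6). □

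## 4 Sharpness of the complexity bound

From now on, $L,\Delta,\varepsilon>0$ are given numbers. Let $\mathcal F_p$ be the class of coercive $\mathcal C^\infty$ functions such that

$$f(x_0)-\min f\le\Delta\quad\text{and}\quad\|\mathrm D^3f\|_{L^p(\mathbb R^n)}\le L.$$

By translation, we may place $x_0$ wherever convenient. The cost of a method is the number of points that it queries, starting with $x_0$, until one has gradient norm at most $\varepsilon$.

The second term of (3.6) is already attained on the quadratic

$$q_0(x)=\varepsilon^2\|x\|^2/\Delta,\qquad\|x_0\|=\Delta/\varepsilon. \tag{4.1}$$

Indeed, the method must travel a distance $\Delta/(2\varepsilon)$, and (2.2) limits its steps to length $\sqrt{12\varepsilon/\sigma_{\min}}$.

The term $N_p$ is attained for a whole family of methods. Let $\kappa\in(0,1]$. For a step from $x$ to $x^+=x+s$, write $g=\nabla f(x)$ and $\rho=\min\{\|s\|,\|g\|/\|\nabla^2f(x)\|\}$. We call the step *$\kappa$-admissible* if $T_x(x^+)\le f(x)$, $f(x^+)\le f(x)$, and

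$$\|\nabla f(x^+)\|\le\tfrac12\|g\|\quad\text{or}\quad f(x)-f(x^+)\ge\kappa\|g\|\rho. \tag{4.2}$$

Every accepted step of version (E) is $\frac1{102}$-admissible, whatever the value of $\sigma$. Indeed, (3.1) gives $\sigma\le9\|g\|/\rho^2$, and (4.2) then follows from (2.3). An exact-Hessian trust-region step that achieves the Cauchy decrease and passes the ratio test with threshold $\eta_1$ is $\frac{\eta_1}2$-admissible.

The hard instance is a helical valley, a shape familiar from the test problem of Fletcher and Powell (1963).

**Theorem 4.1.** *Let $n\ge3$, $p>n/2$ and $\kappa\in(0,1]$. There are $c,C>0$, depending only on $n,p,\kappa$, such that if $N_p\ge C$, then some $f\in\mathcal F_p$ has the following property. If $x_k$ is reached from $x_0$ by $k\le cN_p$ steps that are $\kappa$-admissible, then every point $x^+$ with $T_{x_k}(x^+)\le f(x_k)$ satisfies $\|\nabla f(x^+)\|>\varepsilon$.*

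The conclusion covers $x_k$ itself and every trial point computed at $x_k$.

*Proof.* Write $x=(t,y)\in\mathbb R\times\mathbb R^{n-1}$ and $\omega(t)=(\cos t,\sin t,0,\dots,0)$. Fix $\delta=1/200$, $\eta=\kappa\delta^2/13$ and $N\ge8$. Choose a smooth cutoff $0\le\chi\le1$ that equals one near

$$S=\{|t|\le2N,\ \|y\|\le2\}.$$

We can arrange that $\|\nabla\chi\|\le1/4$, that its derivatives up to order three are bounded independently of $N$, and that it vanishes beyond a fixed distance from $S$. Define $F=W+V$, where

$$W(t,y)=\tfrac12\|y\|^2+\tfrac12-\chi(t,y)\langle y,\omega(t)\rangle,\qquad V(t)=\frac{\eta t^2}{2N},$$

and start at $x_0=(N,\omega(N))$.

We have $W\ge\frac12(\|y\|-1)^2$, so $F$ is nonnegative and coercive. Moreover $F(x_0)=\eta N/2$ and $\int\|\mathrm D^3F\|^p\le CN$. On the sublevel set of $x_0$ we have $|t|\le N$.

On $S$, with $u=y-\omega(t)$, we have $W=\frac12\|u\|^2$ and $\nabla F=(V'(t)-\langle u,\omega'(t)\rangle,\ u)$. In particular $\langle\nabla F,(1,\omega')\rangle=V'$. Hence

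$$\max\{\|u\|,\ |V'(t)|/\sqrt2\}\le\|\nabla F\|\le\sqrt2\|u\|+|V'(t)|\quad\text{on }S. \tag{4.3}$$

Wherever $\|y\|\ge2$, we have $\|\nabla_yF\|\ge\frac34\|y\|-1\ge\frac12$.

Now let $x$ be a point of the sublevel set that lies in the tube $\|u\|\le\delta$. Consider $x^+=x+s=(t+\tau,y^+)$, and put $a=\sqrt{1+\tau^2}$ and $w=y^+-\omega(t)-\tau\omega'(t)$. Since $\omega''=-\omega$,

$$T_x(x^+)=\tfrac12\|w\|^2+\tfrac12\langle u,\omega(t)\rangle\tau^2+V(t+\tau).$$

This formula shows that $\|\nabla^2F(x)\|\le3$. By convexity, $V(t)-V(t+\tau)\le\eta|\tau|$. So if $T_x(x^+)\le F(x)$, then

$$\|w\|^2\le\delta^2+\delta\tau^2+2\eta|\tau|\le a^2/100.$$

As $\|\omega+\tau\omega'\|=a$, we obtain

$$\|y^+\|\ge0.9\,a. \tag{4.4}$$

*Admissible steps are short.* If also $F(x^+)\le F(x)$, then

$$(\|y^+\|-1)^2\le2W(x^+)\le\delta^2+2\eta|\tau|\le a^2/100.$$

With (4.4), this gives $0.9a\le\|y^+\|\le1+0.1a$. Hence $a\le5/4$, $|\tau|\le3/4$ and $x^+\in S$.

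*Admissible steps stay in the tube.* Suppose that $u^+=y^+-\omega(t+\tau)$ has norm larger than $\delta$. By (4.3), $\|\nabla F(x^+)\|>\delta\ge\frac12\|\nabla F(x)\|$, so the second alternative of (4.2) holds. From $F(x^+)\le F(x)$ we get $\|u\|^2\ge\delta^2-2\eta\ge\delta^2/4$, and so $\|\nabla F(x)\|\ge\delta/2$. Since $W$ has increased,

$$\eta\min\{\|s\|,1\}\ge\eta|\tau|\ge F(x)-F(x^+)\ge\frac{\kappa\delta}2\min\Big\{\|s\|,\frac\delta6\Big\}\ge\frac{\kappa\delta^2}{12}\min\{\|s\|,1\}.$$

As $s\ne0$, this contradicts the choice of $\eta$.

*Gradients remain large.* By induction, every $x_k$ lies in the tube and has first coordinate at least $N-k$. Let $k\le N/2-2$ and $T_{x_k}(x^+)\le F(x_k)$. If $\|y^+\|\ge2$, then $\|\nabla F(x^+)\|\ge1/2$. Otherwise (4.4) gives $|\tau|\le2$, so $x^+\in S$ has first coordinate at least $N/2$, and (4.3) applies. In both cases $\|\nabla F(x^+)\|>\eta/3$.

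*Scaling.* Set $f(x)=(3\varepsilon\ell/\eta)F(x/\ell)$ with $\ell=2\Delta/(3\varepsilon N)$, and rescale $x_0$ accordingly. Admissibility is invariant under this change, and the gradient threshold $\eta/3$ becomes $\varepsilon$. The initial gap is at most $\Delta$, and

$$\int\|\mathrm D^3f\|^p\le C\varepsilon^p\ell^{-\beta}N\le CL^p(N/N_p)^{1+\beta}.$$

Taking $N$ to be a small multiple of $N_p$ completes the proof. □

The exponent of $1/\varepsilon$ in $N_p$ equals $\frac32+\frac{n-3}{2(2p-n+1)}$. Combining Theorem 3.5, example (4.1) and Theorem 4.1, we find that for every $n\ge1$ and $p>n$, with the other parameters fixed, the worst-case cost of version (E) on $\mathcal F_p$ is

$$\Theta\Big(\varepsilon^{-\max\left\{\frac32,\ \frac{3p-n}{2p-n+1}\right\}}\Big).$$

This rate is lost for $n\ge3$ if the parameter is frozen. Note that $N_p^{1+1/\beta}$ has the order (1.3).

**Proposition 4.2.** *Let $p>n/2$ and $N_p\ge C$. For every $\sigma>0$ there is $f\in\mathcal F_p$ on which the iteration $x_{k+1}=\arg\min m_{x_k,\sigma}$, with exact Hessians, costs at least $cN_p^{1+1/\beta}$.*

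*Proof.* Fix a smooth $\Phi\ge0$ equal to $2\|x\|$ for $\|x\|\ge1/2$. Its third derivative decays like $\|x\|^{-2}$, so it belongs to $L^p$. With $\ell=C(\varepsilon/L)^{p/\beta}$, the function $f(x)=\varepsilon\ell\,\Phi(x/\ell)$ satisfies $\|\mathrm D^3f\|_{L^p}\le L$. Put $D=\Delta/(2\varepsilon)$, so that $D/\ell=cN_p^{1+1/\beta}\ge2$.

Where $\|x\|\ge\ell$, the gradient is $2\varepsilon x/\|x\|$, and the Hessian is positive semidefinite and annihilates $x$. The step is therefore $-d\,x/\|x\|$ with $d=2\sqrt{\varepsilon/\sigma}$.

If $d>2\ell$, take $\|x_0\|=\ell$. The iterates then alternate forever between two points with gradient norm $2\varepsilon$. If $d\le2\ell$, take $\|x_0\|=D$. At least $(D-\ell)/(2\ell)$ steps are then needed. In both cases the initial gap is at most $\Delta$. □

We turn to the restrictions on $p$ in A2. In the remaining statements, a method may receive the value and all derivatives of $f$ at each query point. The proofs use the classical device of a resisting oracle.

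**Proposition 4.3.** *The worst-case cost on $\mathcal F_p$ is infinite in each of the following cases.*

*(a) $1<p\le n$, and the method is deterministic and only queries points $y$ with $T_z(y)\le f(z)$ for some earlier query $z$. This includes version (E) with any deterministic subproblem solver.*

*(b) $1<p\le n/2$, and the method is deterministic.*

*Proof.* Take a smooth $\psi:\mathbb R\to[0,1]$ that is zero on $(-\infty,0]$ and one on $[1,\infty)$. For $0<\rho\le1\le m$, the standard logarithmic cutoff $\zeta(x)=\psi(m^{-1}\log(\rho/\|x\|))$ equals one near the origin and is supported in $B[0;\rho]$.

Let $P$ be a homogeneous polynomial of degree $d\in\{1,2\}$. Then $\mathrm D^3(P\zeta)$ vanishes outside the annulus $\rho e^{-m}\le\|x\|\le\rho$, where its norm is at most $C_Pm^{-1}\|x\|^{d-3}$. If $1<p\le n/(3-d)$, it follows that

$$\int\|\mathrm D^3(P\zeta)\|^p\le C_P'\,m^{1-p}\longrightarrow0\quad\text{as }m\to\infty. \tag{4.5}$$

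Fix any number $N$ of queries.

(a) With $q_0$ and $x_0$ as in (4.1), answer a query $z$ with the derivatives of $q_0+\frac K2\|\cdot-z\|^2$. The condition $T_z(y)\le f(z)$ then implies $q_0(y)\le q_0(z)$ and, inductively, $\|y-z\|\le4\varepsilon/K$. For $K>8N\varepsilon^2/\Delta$, the first $N$ queries lie at distance less than $\Delta/(2\varepsilon)$ from $x_0$, where $\|\nabla q_0\|>\varepsilon$. For small $\rho$, the answers are those of

$$f(x)=q_0(x)+\sum_z\tfrac K2\|x-z\|^2\zeta(x-z),$$

where the sum runs over the distinct queries. We have $f\ge0$ and $f(x_0)=\Delta$, so $f\in\mathcal F_p$ for large $m$ by (4.5).

(b) Let $q(x)=\|x-x_0\|^2$ and $b_z=2\varepsilon e_1-\nabla q(z)$. Answer a query $z$ with the derivatives of $q+\langle b_z,\cdot-z\rangle$, whose gradient at $z$ has norm $2\varepsilon$. For small $\rho$, the function $f(x)=q(x)+\sum_z\langle b_z,x-z\rangle\zeta(x-z)$ reproduces the first $N$ answers and has initial gap at most $\Delta$. It belongs to $\mathcal F_p$ for large $m$ by (4.5). □

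Thus, for $n\ge2$ and $n/2<p\le n$, replacing exact Hessians by finite differences turns an infinite worst-case cost into a polynomial one. At $p=n\ge4$, the resulting rate is optimal. We deduce this from the following result.

**Known lower bound** (Ou et al., 2026, Theorem 4, rescaled). *For each $n\ge4$ there are $c,\lambda>0$ such that the following holds whenever $U=\Gamma\Delta\varepsilon^{-2}$ is large enough. A deterministic method that uses values and gradients, and finds an $\varepsilon$-stationary point of every function on $\mathbb R^n$ with $\Gamma$-Lipschitz gradient and initial gap at most $\Delta$, needs at least $cU/\log^\lambda U$ queries in the worst case.*

The link with $\mathcal F_n$ is a Whitney extension. Its cost is controlled by a count of separated clusters, in the spirit of Fefferman and Klartag (2009).

**Lemma 4.4.** *Let $\phi$ be bounded below with $\Gamma$-Lipschitz gradient, and let $X\subset\mathbb R^n$ have $N\ge1$ points. Put*

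$$P_z(x)=\phi(z)+\langle\nabla\phi(z),x-z\rangle+\Gamma\|x-z\|^2.$$

*There is a coercive $\mathcal C^\infty$ function $f\ge\phi$ that equals $P_z$ near each $z\in X$ and satisfies $\|\mathrm D^3f\|_{L^n}\le C_2\Gamma N^{1/n}$, where $C_2\ge1$ depends only on $n$.*

*Proof.* Build nested sets $X_j\supseteq X_{j+1}$, $j\in\mathbb Z$, as follows. For very negative $j$, let $X_j=X$. Then let $X_{j+1}$ be a maximal subset of $X_j$ with pairwise distances at least $2^{j+1}$. Every point of $X$ lies within $2^{j+1}$ of $X_j$.

Let $d(x)=\operatorname{dist}(x,X)$, and let $\{\theta_Q\}$ be a Whitney partition of unity on $\mathbb R^n\setminus X$ (Stein, 1970, Chapter VI). It is indexed by dyadic cubes $Q$ of side $2^{j(Q)}$. The functions $\theta_Q$ are nonnegative and satisfy $\|\mathrm D^i\theta_Q\|\le C2^{-ij(Q)}$ for $i\le3$. Their supports lie in fixed dilates of the cubes and have bounded overlap, and $d$ is comparable to $2^{j(Q)}$ on the support of $\theta_Q$. Let $z_Q$ be a point of $X_{j(Q)}$ nearest to $Q$, and set

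$$f=\sum_Q\theta_QP_{z_Q}.$$

On the support of $\theta_Q$ we have $\|x-z_Q\|\le Cd(x)$. Hence $f=P_z$ near each $z\in X$, and $f$ extends smoothly to $X$. Also $P_z\ge\phi+\frac\Gamma2\|\cdot-z\|^2$, so $f\ge\phi+\frac\Gamma2d^2$ is coercive.

Consider $x$ in the shell $2^j\le d(x)<2^{j+1}$. For an integer $b$ depending only on $n$, all points $z_Q$ with $x\in\operatorname{supp}\theta_Q$ lie in $X_{j-b}\cap B[x;2^{j+b}]$. For two such points $z,z'$, the function $P_z-P_{z'}$ is affine. Comparing both polynomials with $\phi$ shows that its value and gradient at $x$ are bounded by $C\Gamma4^j$ and $C\Gamma2^j$. Writing $f=P_z+\sum_Q\theta_Q(P_{z_Q}-P_z)$, we obtain $\|\mathrm D^3f(x)\|\le C\Gamma2^{-j}$.

Moreover, $\mathrm D^3f(x)=0$ unless two distinct points $z,z'$ occur, and these cannot both belong to $X_{j+b+2}$. So within the shell, $\mathrm D^3f$ vanishes outside the balls of radius $2^{j+b}$ centered in $X_{j-b}\setminus X_{j+b+2}$. Each point of $X$ lies in this difference for at most $2b+2$ values of $j$. Therefore

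$$\int\|\mathrm D^3f\|^n\le C\Gamma^n\sum_j|X_{j-b}\setminus X_{j+b+2}|\le C\Gamma^nN.\qquad\square$$

**Theorem 4.5** (Optimality for $p=n$). *Let $p=n\ge4$, so that $N_n=(L\Delta\varepsilon^{-2})^{n/(n+1)}$. If $N_n\ge C$, every deterministic method has worst-case cost at least $cN_n/\log^\lambda N_n$ on $\mathcal F_n$.*

*Proof.* Suppose that a method has worst-case cost $N\le N_n$, and put $\Gamma=L/(C_2N^{1/n})$. Let $\phi$ have a $\Gamma$-Lipschitz gradient and initial gap at most $\Delta$. Run the method for up to $N$ queries, answering each query $z$ with the derivatives of $P_z$. This requires only $\phi(z)$ and $\nabla\phi(z)$.

Since $x_0$ is a query point, Lemma 4.4 shows that at every stage the answers agree with some $f\in\mathcal F_n$. One of the queries therefore satisfies $\|\nabla\phi(z)\|=\|\nabla f(z)\|\le\varepsilon$. The known lower bound now applies with

$$U=\Gamma\Delta\varepsilon^{-2}=\frac{N_n^{1+1/n}}{C_2N^{1/n}}\in[N_n/C_2,\ N_n^2],$$

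and gives $N\ge cN_n/\log^\lambda N_n$. □

For $n\ge4$ we have $2n/(n+1)>3/2$, so $N_n$ is the leading term of (3.6) as $\varepsilon\to0$. Version (D) thus matches Theorem 4.5 up to logarithms, although it uses only function values and gradients.
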